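# Acceleration at fixed relative accuracy for cyclically monotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient and hybrid methods for equilibrium problems assume that a strongly convex program is solved exactly at each step. We allow every program a fixed relative error $\sigma$ and ask how much acceleration survives. The bifunctions are cyclically monotone and Lipschitz-type continuous on a Hilbert space, and all bounds are dimension-free. With exact programs, the optimal residual after $N$ programs has order $N^{-2}$. We prove that the optimal exponent for deterministic algorithms is $2-\Theta(1/\ln(1/\sigma))$ as $\sigma\to0$. A multilevel averaging algorithm gives one inequality, and a hierarchy of worst-case functions gives the other. For every $\sigma<1$ the exponent is at least $1+\pi^{-1}\arccos\sigma$. The same bounds hold for smooth convex minimization with relative errors in the gradient.

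## 1. Introduction

The equilibrium problem (EP), or Ky Fan inequality, is a common form for convex programs, variational inequalities and Nash equilibrium models [3]. Its standard methods reduce it to a sequence of strongly convex programs. The extragradient method [17] needs two programs per iteration. Hieu [8], extending work of Malitsky and Semenov [12], showed that one is enough if it is combined with a suitable cutting half-space. His concluding remarks single out the drawback that remains: this program must be solved exactly.

Suppose instead that each step is known only to a fixed number of digits, so that its error is at most $\sigma$ times its length. The classical inexact theories do not cover this case. Rockafellar's criteria [18] require summable tolerances. The hybrid proximal extragradient method [19] and its accelerated versions [1, 13] admit a fixed tolerance, but they need an exactly known subgradient or $\varepsilon$-subgradient. A rounded or perturbed step does not supply one.

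The difficulty already appears when a smooth convex function $F$ is minimized from vectors $u$ with
$$\|u-\nabla F(x)\|\le\sigma\|\nabla F(x)\|. \tag{1.1}$$
The gradient method tolerates every $\sigma<1$ [16]. For condition number $\kappa$, the accelerated complexity $O(\sqrt\kappa\ln(1/\varepsilon))$ is known when $\sigma=O(\kappa^{-1/2})$ [10, 20]; see also [6]. When $\sigma$ is a constant, the bound in [20] returns to that of the gradient method. We know of no earlier proof that a fixed $\sigma>0$ permits a better exponent.

In this paper we settle the order of the loss for cyclically monotone, Lipschitz-type bifunctions. Cyclic monotonicity is stronger than the pseudomonotonicity assumed in [8], but it holds for convex minimization and for both test problems of [8]. Let $\alpha^*(\sigma)$ be the supremum of the exponents $\alpha$ for which a deterministic algorithm guarantees a residual $O(N^{-\alpha})$ after $N$ inexact programs, uniformly in the dimension. For exact programs it equals $2$ [9, 14, 15]. We prove that, with absolute constants $k_1,k_2>0$,
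$$\frac{k_1}{\ln(1/\sigma)}\le 2-\alpha^*(\sigma)\le\frac{k_2}{\ln(1/\sigma)}\qquad(0<\sigma\le\tfrac12), \tag{1.2}$$
and that
$$1+\frac1\pi\arccos\sigma\le\alpha^*(\sigma)<2\qquad(0<\sigma<1). \tag{1.3}$$
Thus some acceleration survives every tolerance below one, and full acceleration survives no positive tolerance. The exponent $2-\varepsilon$ requires $\Theta(1/\varepsilon)$ correct digits per step, however small the target residual is.

Section 2 outlines the algorithm and its sources, and Section 3 fixes the assumptions. Section 4 proves the rates and Section 5 applies them. Section 6 constructs the worst-case problems and completes the proof of (1.2) and (1.3).

## 2. Algorithm and related works

Consider a nonempty closed convex set $C$ in a real Hilbert space $H$ and a bifunction $f:C\times C\to\mathbb R$. We seek a point of
$$S=\{x^*\in C: f(x^*,y)\ge0\ \text{ for all } y\in C\}.$$
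For $\lambda\ge0$, $z\in C$ and $x\in H$, a *program* is the problem of finding
$$\mathcal T_\lambda(z,x)=\operatorname*{argmin}_{y\in C}\Big\{\lambda f(z,y)+\frac12\|x-y\|^2\Big\}.$$
For $\lambda=0$ this is $P_Cx$. A *$\sigma$-solution* is any $\tilde y\in C$ with
$$\|\tilde y-\mathcal T_\lambda(z,x)\|\le\sigma\|x-\mathcal T_\lambda(z,x)\|.$$

The algorithm of [8] is
$$y_{n+1}=\mathcal T_\lambda(y_n,x_n),\qquad x_{n+1}=P_{C_n\cap Q_n}(x_0),$$
with half-spaces $C_n,Q_n$. The inclusion $S\subset C_n$ comes from the exact optimality condition for $y_{n+1}$.

We use a sequence of procedures $\mathcal A_0,\mathcal A_1,\dots$ instead. Given a point $x$ and a guess $w$, the procedure $\mathcal A_j$ estimates the direction of a proximal step with parameter $t_j$. It calls the preceding level as follows:
$$\begin{cases}u_0=w,\quad u_k=\mathcal A_j(q_k,u_{k-1}),\quad k=1,\dots,n,\\[2pt] \mathcal A_{j+1}(x,w)=\sum_k\omega_ku_k\big/\sum_k\omega_k.\end{cases}$$
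Here $n=O(m)$ and $t_{j+1}=(1+m^2)t_j$, where $m$ has order $\sigma^{-1/4}$.

Nested proximal acceleration is the idea of Catalyst [11]. Our points $q_k$ follow an accelerated method of Nesterov's type [15], and then a gradient-reducing method modelled on that of Kim and Fessler [9]. We analyse both with the inexact models of [4].

The new point is that the relative error does not grow from level to level. Errors that vary with $k$ can disturb the iterates, but their variance is subtracted from the squared error of the average. This gain pays for the disturbance.

## 3. Preliminaries

Standard facts on conjugates, proximal mappings and Moreau envelopes are taken from [2].

**Definition 3.1.** The bifunction $f$ is called

1. *cyclically monotone* if it has a potential, that is, a function $\Phi:C\to\mathbb R$ with $f(x,y)\le\Phi(y)-\Phi(x)$ for all $x,y\in C$;
2. *Lipschitz-type continuous* with constants $c_1,c_2>0$ if, for all $x,y,z\in C$,
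$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2.$$

Our assumptions are the following.

- (A1) $f$ is cyclically monotone and $f(x,x)=0$ on $C$.
- (A2) $f$ is Lipschitz-type continuous. We put $L=c_1+c_2$.
- (A3) $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.
- (A4) $S\ne\emptyset$.

We extend $\Phi$ by $+\infty$ outside $C$.

**Lemma 3.2.** *The potential is convex, lower semicontinuous and unique up to a constant. Moreover, $S=\operatorname{argmin}\Phi$ and*
$$\Phi(y)-\Phi(x)-L\|x-y\|^2\le f(x,y)\le\Phi(y)-\Phi(x)\qquad(x,y\in C). \tag{3.1}$$

*Proof.* On $C$ we have $\Phi=\sup_{x\in C}\{\Phi(x)+f(x,\cdot)\}$, which gives the first two properties. Taking $z=x$ in (A2) gives $f(x,y)\ge-f(y,x)-L\|x-y\|^2$, hence (3.1). The difference of two potentials therefore has increments at most $L\|x-y\|^2$, so it is constant.

By (3.1), points of $S$ minimize $\Phi$. Conversely, if $x$ minimizes $\Phi$, then for $0<t\le1$
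$$tf(x,y)\ge f(x,x+t(y-x))\ge-Lt^2\|x-y\|^2.$$
Dividing by $t$ and letting $t\to0$ gives $x\in S$. ∎

Write $J_t=\operatorname{prox}_{t\Phi}$. The *residual* $r(x)=\|x-J_{1/L}x\|$ vanishes exactly on $S$.

**Definition 3.3.** An algorithm knows $L,\sigma,N$ and a starting point $x_0$. It chooses at most $N$ programs adaptively and deterministically, receives an arbitrary $\sigma$-solution of each, and returns $\hat x\in H$. It has no other access to $f$. We denote by $\alpha^*(\sigma)$ the supremum of all $\alpha$ for which some algorithm guarantees
$$r(\hat x)\le K N^{-\alpha}\operatorname{dist}(x_0,S)$$
for all $N$ and all problems satisfying (A1)–(A4), with $K$ depending only on $\alpha$ and $\sigma$.

Clearly $\alpha^*$ is nonnegative and nonincreasing.

**Lemma 3.4.** *Let $\sigma<1$, $0<\lambda L\le1/16$ and $x\in H$. Let $z$ be a $\sigma$-solution for $P_Cx$, and let $\tilde y$ be a $\sigma$-solution for $\mathcal T_\lambda(z,x)$. Then $u=(x-\tilde y)/\lambda$ and $v=(x-J_\lambda x)/\lambda$ satisfy*
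$$\|u-v\|\le(\sigma+8\sqrt{\lambda L})\|v\|,\qquad r(x)\le\|v\|/L.$$

*Proof.* Put $y=\mathcal T_\lambda(z,x)$, $p=J_\lambda x$ and $\tau=\sqrt{\lambda L}$. Adding the optimality conditions of $y$ and $p$ and using (3.1), we get
$$\|y-p\|^2\le\lambda\big(f(z,p)-f(z,y)+\Phi(y)-\Phi(p)\big)\le\tau^2\|y-z\|^2.$$
Also $\|x-z\|\le2\|x-P_Cx\|\le2\|x-p\|$, so $\|z-p\|\le3\|x-p\|$. Hence $\|y-p\|\le4\tau\|x-p\|$, and
$$\|\tilde y-p\|\le\big(\sigma(1+4\tau)+4\tau\big)\|x-p\|.$$
The second assertion holds because $\|x-J_tx\|/t$ is nonincreasing in $t$. ∎

## 4. Convergence analysis

### 4.1. Small tolerances

In this subsection $O(\cdot)$ hides only numerical constants, which do not depend on $m_0$ or $m$. The integer $m_0\ge4$ is an absolute constant fixed in Lemma 4.3. Let $m\ge m_0^2$ be an integer and put $T=m^2$.

Set $A_0=0$ and $A_k=A_{k-1}+a_k$, where $a_k>0$ solves
$$4Ta_k^2=A_k(1+A_{k-1}). \tag{4.1}$$
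Let $l$ be the first index with $A_l\ge m_0^2$, and put $n=l+m-m_0$. Define
$$\omega_k=\frac{A_k}{TA_l},\qquad \theta_k=\frac{a_k}{1+A_k}\qquad(1\le k\le l),$$
$$\omega_k=\frac1{(m+l-k)^2},\qquad \theta_k=1-\frac{\omega_{k-1}}{\omega_k},\qquad \tau_k=\frac1{\omega_{k-1}}-\frac1{\omega_k}\qquad(l<k\le n).$$
Thus $\tau_k=2(m+l-k)+1$. Put $\Omega=\sum_{k=1}^n\omega_k$. A bar denotes the average with weights $\omega_k/\Omega$.

**Algorithm 1 (multilevel averaging).** Fix $\lambda>0$ and let $t_j=\lambda(1+T)^j$.

*Level 0.* $\mathcal A_0(x,w)$ returns the vector $u$ of Lemma 3.4.

*Level $j+1$.* On input $(x,w)$, set $u_0=\xi_0=w$ and $y_0=x$. For $k=1,\dots,n$ define
$$Y_k(\xi)=\begin{cases}\big(A_{k-1}y_{k-1}+a_k(x-t_jT\xi)\big)/A_k,&k\le l,\\ y_{k-1}-\frac1{36}t_j\tau_k(\xi-\xi_l),&k>l,\end{cases}$$
and compute
$$q_k=Y_k(\xi_{k-1}),\quad u_k=\mathcal A_j(q_k,u_{k-1}),\quad \xi_k=\xi_{k-1}+\theta_k(u_k-\xi_{k-1}),\quad y_k=Y_k(\xi_k).$$
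Return $\mathcal A_{j+1}(x,w)=\bar u$.

*Output.* Call $\mathcal A_j(x_0,0)$ for the chosen number $j$ of levels. Return the point $\hat x$ at which level 0 gave its answer of least norm.

**Lemma 4.1.** *We have $n\le5m_0m$ and $\omega_{k-1}\le\omega_k\le4\omega_{k-1}$ for $k\ge2$. Moreover,*
$$\frac1{16m_0^2m^4}\le\omega_1\le\frac1{m^4},\qquad \omega_k\le\frac{3a_k}{mA_l}\ \ (k\le l),\qquad \frac1{2m_0}\le\Omega\le\frac3{m_0}.$$

*Proof.* By (4.1), $a_k\le(1+A_k)/2$. Hence $1+A_k\le2(1+A_{k-1})$, and (4.1) gives $a_k\ge A_k/(3m)$. Also
$$\sqrt{A_k}-\sqrt{A_{k-1}}\ge \frac{a_k}{2\sqrt{A_k}}\ge\frac1{4m},$$
so $l\le4m_0m$.

Since $A_1=1/(4T)$, for $k\ge2$ we have $a_k^2\le2A_kA_{k-1}$. This gives $A_k\le4A_{k-1}$, and in particular $A_l\le4m_0^2$. The remaining bounds follow from these facts and from $\sum_{k>l}\omega_k=\sum_{i=m_0}^{m-1}i^{-2}$. ∎

**Lemma 4.2.** *Let $G:H\to\mathbb R$ be convex with $G\ge G(0)=0$. Run the recursions of Algorithm 1 with $t_j=1$, $x=0$, $w=\zeta$, and with given vectors $b_k$ in place of $u_k$. Suppose that $\delta_k\ge0$ and*
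$$G(z)\le\langle b_k,z\rangle-G^*(b_k)+\delta_k+\|z-q_k\|^2\qquad(z\in H). \tag{4.2}$$
*Then, with $E=\sum_k\omega_k\delta_k+\|\zeta\|^2/m_0^2$,*
$$\sum_k\omega_k\|b_k\|^2=O(E),\qquad \|\bar b\|^2+G^*(\bar b)/T=O(\sqrt{m_0}\,E).$$

*Proof.* Note that $G^*\ge0$. Write $D_k=\xi_k-\xi_{k-1}$.

*The steps $k\le l$.* Put $W_k=1+A_k$. We use (4.2) at $y_k$, the Fenchel–Young inequality at $y_{k-1}$, and (4.1). They give
$$A_kG(y_k)\le A_{k-1}G(y_{k-1})-Ta_k\langle b_k,\xi_k\rangle-a_kG^*(b_k)+A_k\delta_k+\tfrac14TW_{k-1}\|D_k\|^2.$$
Since $a_k(b_k-\xi_k)=W_{k-1}D_k$, we have
$$2a_k\langle b_k,\xi_k\rangle=(W_k+a_k)\|\xi_k\|^2-W_{k-1}\|\xi_{k-1}\|^2+W_{k-1}\|D_k\|^2$$
and $4TW_{k-1}\|D_k\|^2=A_k\|b_k-\xi_k\|^2$. Substituting, summing and dividing by $TA_l$, we obtain
$$\frac{G(y_l)}T+\frac{\|\xi_l\|^2}2+\sum_{k\le l}\frac{a_k}{A_l}\Big(\frac{\|\xi_k\|^2}2+\frac{G^*(b_k)}T\Big)+\frac1{16}\sum_{k\le l}\omega_k\|b_k-\xi_k\|^2\le E. \tag{4.3}$$
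Now $y_l=-T\sum_{k\le l}a_k\xi_k/A_l$. Together with Lemma 4.1, this yields
$$\|y_l\|=O(T\sqrt E),\qquad \sum_{k\le l}\omega_k\|b_k\|^2=O(E),\qquad \sum_{k\le l}\omega_k\frac{G^*(b_k)}T\le\frac{3E}m. \tag{4.4}$$

*The steps $k>l$.* Put
$$g=G-\langle\xi_l,\cdot\rangle,\qquad e_k=\xi_k-\xi_l,\qquad \delta_k'=\delta_k+\|y_k-q_k\|^2.$$
Since $\omega_k\tau_k^2\le9$, we have $\omega_k\delta_k'\le\omega_k\delta_k+\|D_k\|^2/144$. By (4.2),
$$g(z)\ge g(y_k)+\langle b_k-\xi_l,z-y_k\rangle-\delta_k'\qquad(z\in H).$$

Fix $i$ with $l<i\le n$. Apply this inequality at $z=y_{k-1}$ with weight $\omega_{k-1}$, and at $z=y_i$ with weight $\omega_k-\omega_{k-1}$. Then sum over $l<k\le i$. The values of $g$ telescope to $(g(y_l)-g(y_i))/T$. For the inner products we use
$$(\omega_k-\omega_{k-1})(b_k-\xi_l)=\omega_ke_k-\omega_{k-1}e_{k-1}.$$
Summation by parts turns them into
$$\sum_k\omega_{k-1}\langle b_k-\xi_{k-1},y_{k-1}-y_k\rangle=\frac1{36}\sum_k\langle D_k,e_k\rangle=\frac1{72}\Big(\|e_i\|^2+\sum_k\|D_k\|^2\Big).$$
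Since $\|y_i-y_l\|\le\frac T{36}\max_k\|e_k\|$, (4.3) gives
$$\frac{\|e_i\|^2}{72}+\frac1{144}\sum_{l<k\le i}\|D_k\|^2\le2E+\frac{\sqrt{2E}}{36}\max_{k>l}\|e_k\|.$$
This holds for every $i$. Hence each of the quantities
$$\max_{k\ge l}\|\xi_k\|^2,\qquad \max_{k\ge l}\frac{\|y_k\|^2}{T^2},\qquad \sum_{k>l}\|D_k\|^2,\qquad \sum_{k>l}\omega_k\delta_k'$$
is $O(E)$.

*Conclusion.* For $k>l$ we have $\omega_kb_k=\omega_k\xi_k+D_k/\tau_k$ and $\omega_k\tau_k^2\ge4$. With (4.4), this proves the first assertion.

The numbers $1/\tau_k$ increase and are at most $1/m_0$. Summation by parts therefore gives $\|\sum_{k>l}\omega_kb_k\|=O(\sqrt E/m_0)$. The sum over $k\le l$ obeys the same bound by the Cauchy–Schwarz inequality, since its total weight is at most $3/m_0^2$. Thus $\|\bar b\|^2=O(E)$.

Finally, (4.2) gives $G^*(b_k)\le\|b_k\|\|y_k\|+\delta_k'$ for $k>l$. Hence
$$\sum_{k>l}\omega_kG^*(b_k)/T=O(\sqrt\Omega\,E).$$
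Now use (4.4), divide by $\Omega$ and apply Jensen's inequality. ∎

The next lemma is the central one. For $t>0$ put
$$\Gamma_t(x,u;p,v)=\frac{\Phi(p)+\Phi^*(v)-\langle p,v\rangle}t+\frac{\|p+tu-x\|^2}{2t^2}.$$

**Lemma 4.3.** *There are absolute constants $K_1\ge200$ and $m_0$ with the following property. Put*
$$c=\frac1{72m_0^2m^8},\qquad s=\sqrt{\frac c{2K_1}},$$
*and suppose that $\sigma+8\sqrt{\lambda L}\le s/3$. For a call $u=\mathcal A_j(x,w)$, let $\varrho$ be the least norm of a level-0 answer within that call. Then there are $p,v\in H$ such that*
$$\|u-v\|^2+c\,\Gamma_{t_j}(x,u;p,v)+\tfrac12s^2\varrho^2\le s^2\big(\|u\|^2+\|u-w\|^2\big). \tag{4.5}$$

*Proof.* For $j=0$ take $p=J_\lambda x$ and $v$ as in Lemma 3.4. Then $\|u-v\|\le s\|u\|/2$, $\Gamma_\lambda=\|u-v\|^2/2$ and $\varrho=\|u\|$. This gives (4.5).

Assume (4.5) at level $j$. After multiplying $\Phi,u,v,w$ by $t_j$, we may suppose that $t_j=1$. Let $(p_k,v_k)$ be the pair supplied for $u_k$. Put
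$$\Gamma^k=\Gamma_1(q_k,u_k;p_k,v_k),\qquad e=\bar u-\bar v,\qquad d_k=u_k-v_k-e,\qquad V=\overline{\|d_k\|^2},$$
$$Z=\overline{\Gamma^k}+\frac Vc+\frac{\|\zeta\|^2}{m_0},$$
where $\zeta$ is defined below.

We compare the run with a proximal step shifted by the mean error. Define
$$p^*=J_{1+T}\big(x-(1+T)e\big),\qquad u^*=\frac{x-p^*}{1+T},\qquad v^*=u^*-e\in\partial\Phi(p^*).$$
Put $\zeta=w-u^*$ and $b_k=v_k-v^*$. Then $u_k-u^*=b_k+d_k$ and $\bar u-u^*=\bar b$.

Let $\Psi=\Phi(p^*+\cdot)-\Phi(p^*)-\langle v^*,\cdot\rangle$, and let $G$ be its Moreau envelope with parameter one. Then $G\ge G(0)=0$ and $G^*=\Psi^*+\frac12\|\cdot\|^2$. Write $\Gamma^k=\epsilon_k+\frac12\|r_k\|^2$, where $r_k=p_k+u_k-q_k$. Testing the infimum that defines $G$ at $p_k-p^*$ gives
$$G(z)\le\langle b_k,z\rangle-G^*(b_k)+\epsilon_k+\tfrac12\big\|z-(q_k-x+Tu^*)-r_k+d_k\big\|^2.$$

The points $q_k-x+Tu^*$ are produced by the recursions with centre $0$, guess $\zeta$ and inputs $b_k+d_k$. Let $\tilde q_k$ be the points produced with inputs $b_k$. Each $\xi_k$ is a convex combination of the guess and the inputs, and $\sum\tau_k\le T$. The two sequences therefore differ by at most $2T\max_i\|d_i\|$. So (4.2) holds at $\tilde q_k$ with
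$$\delta_k=4\Gamma^k+18T^2\max_i\|d_i\|^2.$$

Lemma 4.1 gives $\max_i\|d_i\|^2\le16m_0^2m^4V$. Hence the quantity $E$ of Lemma 4.2 is at most $4\Omega Z$, and that lemma yields
$$\overline{\|u_k-u^*\|^2}=O(Z),\qquad \Gamma':=\frac{\Psi^*(\bar b)}{1+T}+\frac{\|\bar b\|^2}2=O\Big(\frac Z{\sqrt{m_0}}\Big). \tag{4.6}$$
Observe that $\Gamma'=\Gamma_{1+T}(x,\bar u;p^*,\bar v)$.

By (4.6), $\overline{\|u_k\|^2}\le\|\bar u\|^2+O(Z)$. Since $\omega_k\le4\omega_{k-1}$ and $\omega_1/\Omega\le1/m_0$, we also have $\overline{\|u_k-u_{k-1}\|^2}=O(Z)$. Now average the $n$ inequalities (4.5), using the identity
$$\overline{\|u_k-v_k\|^2}=\|e\|^2+V.$$
With a numerical constant $K_1\ge200$, independent of $m_0$, we obtain
$$\|e\|^2+cZ-\frac c{m_0}\|\zeta\|^2+\frac{s^2}2\varrho^2\le s^2\|\bar u\|^2+K_1s^2Z.$$
Here $K_1s^2=c/2$ and $\|\zeta\|^2\le2\|\bar u-w\|^2+4\Gamma'$. As $m_0\ge4$, it follows that
$$\|e\|^2+c\Big(\frac Z2-\Gamma'\Big)+\frac{s^2}2\varrho^2\le s^2\|\bar u\|^2+\frac{4K_1}{m_0}s^2\|\bar u-w\|^2.$$
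Fix $m_0\ge4K_1$ so large that (4.6) gives $\Gamma'\le Z/4$. Then (4.5) holds at level $j+1$ with the pair $(p^*,\bar v)$. ∎

**Theorem 4.4.** *Assume (A1)–(A4). With $s$ as in Lemma 4.3, let $\sigma\le s/6$ and $\lambda L=(s/48)^2$. Algorithm 1 with $j$ levels uses at most $2(5m_0m)^j$ programs and returns a point with*
$$r(\hat x)\le\frac{8\operatorname{dist}(x_0,S)}{\lambda L(1+m^2)^j}.$$
*Consequently, $\alpha^*(\sigma)\ge2-k_2/\ln(1/\sigma)$ for all $\sigma\in(0,1)$, with an absolute constant $k_2$.*

*Proof.* Put $t=t_j$, $x^*=P_Sx_0$ and $D=\|x_0-x^*\|$. For $w=0$, (4.5) gives
$$\|u-v\|\le\|u\|/10,\qquad \Gamma_t\le\|u\|^2/200,\qquad \varrho\le2\|u\|.$$
Since $\Phi(x^*)\le\Phi(p)$, the Fenchel–Young inequality gives $\langle v,p-x^*\rangle\ge-t\Gamma_t$. Also $\|p+tu-x_0\|\le t\|u\|/10$. Therefore
$$0.9\,t\|u\|^2\le t\langle v,u\rangle\le1.1\|u\|\big(D+0.1\,t\|u\|\big)+0.005\,t\|u\|^2.$$
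Hence $\|u\|\le2D/t$. Lemma 3.4 now gives $r(\hat x)\le2\varrho/L\le8D/(Lt)$.

Taking the largest $j$ allowed by the budget $N$, we attain the exponent $\ln(1+m^2)/\ln(5m_0m)$. For small $\sigma$ we may take $m$ of order $\sigma^{-1/4}$, which proves the last assertion in that range. Enlarging $k_2$ covers the remaining $\sigma$, because $\alpha^*\ge0$. ∎

### 4.2. Arbitrary tolerances

Theorem 4.4 is informative only for small $\sigma$. A simpler method, whose momentum follows a power law, works for every $\sigma<1$. Its proof uses a multiplier of Zames–Falb type [21]. Frequency-domain methods were applied to (1.1) in [6].

Let $0<a<\pi^{-1}\arccos\sigma$. Choose $0<\lambda\le1/(16L)$ with
$$\delta:=\cos\pi a-\sigma-8\sqrt{\lambda L}>0.$$

**Algorithm 2.** For $M\ge3$ put $\rho=1-1/M$, $N=\lceil M\ln M\rceil$ and $\eta=\delta/6$. Let $u_n$ be the vector given by Lemma 3.4 at $x_n$, and set
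$$x_n=x_0-\lambda\eta\sum_{k=1}^n\binom{k+a}{k}\rho^{2k}u_{n-k}\qquad(1\le n\le N).$$
Return the iterate $\hat x$ with the least $\|u_n\|$.

**Theorem 4.5.** *Under (A1)–(A4), Algorithm 2 uses $2(N+1)$ programs and gives*
$$r(\hat x)\le KM^{-1-a}\operatorname{dist}(x_0,S),$$
*where $K$ depends only on $a$, $\sigma$ and $\lambda L$. Hence $\alpha^*(\sigma)\ge1+\pi^{-1}\arccos\sigma$ for every $\sigma<1$.*

*Proof.* By scaling, let $\lambda=1$. Put $p_n=J_1x_n$, $v_n=x_n-p_n\in\partial\Phi(p_n)$, $x^*=P_Sx_0$ and $D=\|x_0-x^*\|$.

Replace $\Phi$ by $\inf_y\{\Phi(y)+R\|\cdot-y\|\}$, where $R>\max_{n\le N}\|v_n\|$. This preserves the minimizer $x^*$ and the pairs $(p_n,v_n)$ for $n\le N$. All subgradients are now bounded by $R$.

Let $\mathsf S$ be the right shift on $\ell^2(\mathbb Z;H)$ and put $\Delta=I-\rho\mathsf S$. Powers of $\Delta$ are defined by the binomial series. Let $g_n=\rho^{|n-N|}$ for $n\ge0$, and $g_n=0$ for $n<0$. Put
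$$X_n=g_n(x_n-x_0),\qquad U_n=g_nu_n,\qquad V_n=g_nv_n.$$
For $n\le N$ the algorithm reads $X=-\eta(\Delta^{-1-a}-I)U$. For the purpose of the proof, continue it for $n>N$ by this equation with $u_n=v_n$. Then $U,V,X\in\ell^2$.

*The multiplier.* Let $\mathcal M=(\Delta^*)^a\Delta$. The coefficients of $1-(1-z)^a$ are positive and decreasing, so the off-diagonal entries of $\mathcal M$ are nonpositive. Its diagonal entry is $\mu=1+a\rho^2\le3/2$, and its row sums are nonnegative. Thus $\mathcal M=\mu(I-Q)$ with $\|Q\|\le1$, which implies
$$\|\mathcal M^*V\|^2\le3\langle V,\mathcal MV\rangle. \tag{4.7}$$

The two-sided sequence $\hat g_n=\rho^{|n-N|}$ satisfies $\Delta^*\Delta\hat g=(1-\rho^2)\mathbf 1_{\{N\}}$. Therefore
$$\mathcal M\hat g=(1-\rho^2)(\Delta^*)^{a-1}\mathbf 1_{\{N\}}\ge0,$$
and likewise $\mathcal M^*\hat g\ge0$. Truncation preserves both inequalities on $n\ge0$. On that set, $\mathcal Mg$ differs from $\mathcal M\hat g$ only by $\rho^{N+2}\le1/M$ at $n=0$. The coefficients of $(1-z)^{a-1}$ are at most $(k+1)^{-a}$, and $a<1/2$. Hence
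$$\epsilon:=\|\mathcal Mg\|_{\ell^2(n\ge0)}\le K_aM^{-1/2-a}.$$

*The estimate.* Let $\Psi=\Phi(x^*+\cdot)-\Phi(x^*)$. Both $\Psi$ and $\Psi^*$ are nonnegative. We have $\langle v_n,p_k-x^*\rangle\le\Psi^*(v_n)+\Psi(p_k-x^*)$, with equality for $k=n$. Consequently
$$\big\langle V,\mathcal M\big(g(p-x^*)\big)\big\rangle\ge\sum_{n\ge0}g_n\big[(\mathcal Mg)_n\Psi^*(v_n)+(\mathcal M^*g)_n\Psi(p_n-x^*)\big]\ge0.$$
The sums converge because $\Psi^*(v_n)+\Psi(p_n-x^*)\le R\|p_n-x^*\|$.

Now substitute $g(p-x^*)=X-V+g(x_0-x^*)$. With $\Theta=(\Delta^*)^a\Delta^{-a}$ we get
$$\eta\langle V,\Theta U\rangle\le\eta\langle\mathcal M^*V,U\rangle-\langle V,\mathcal MV\rangle+\epsilon D\|V\|.$$
The operator $\Theta$ is unitary, and its Fourier symbol has argument at most $\pi a$ in modulus. By Lemma 3.4, the left side is therefore at least $\eta\delta\|V\|^2$. By (4.7) and $\|U\|\le2\|V\|$, the first two terms on the right total at most $3\eta^2\|V\|^2$.

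Thus $\|V\|\le2\epsilon D/(\eta\delta)$. Since $\sum_{n\le N}g_n^2\ge M/4$, some $\|v_n\|$ with $n\le N$ is at most a constant times $M^{-1-a}D$. The norms $\|u_n\|$ and $\|v_n\|$ are comparable, so Lemma 3.4 completes the proof. ∎

## 5. Applications

In this section $0<\sigma<1$ and
$$0<\alpha<\max\{1+\pi^{-1}\arccos\sigma,\ 2-k_2/\ln(1/\sigma)\}. \tag{5.1}$$
Implied constants depend only on $\alpha$ and $\sigma$.

### 5.1. Smooth convex minimization

**Corollary 5.1.** *Let $F$ be convex with $L$-Lipschitz gradient and a minimizer within distance $R$ of $x_0$. From $N$ evaluations satisfying (1.1), one can find a point with $\|\nabla F(\hat x)\|=O(LRN^{-\alpha})$. If $R$ is known, one can also ensure $F(\hat x)-\min F=O(LR^2N^{-\alpha})$.*

*Proof.* Take $C=H$ and $f(x,y)=\langle\nabla F(x),y-x\rangle$. Then $\Phi=F$ and $c_1=c_2=L/2$. An evaluation $u$ at $z$ gives the $\sigma$-solution $x-\lambda u$ of $\mathcal T_\lambda(z,x)$. Since
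$$\|\nabla F(x)\|\le2Lr(x), \tag{5.2}$$
the first assertion follows from Theorems 4.4 and 4.5.

For the second, let $\Pi(x)=\frac L2(\|x-x_0\|-\Lambda R)_+^2$ with $\Lambda>1$. Convexity gives $\langle\nabla F(x),x-x_0\rangle\ge-R\|\nabla F(x)\|$. Hence
$$\|\nabla F+\nabla\Pi\|\ge\sqrt{1-\Lambda^{-2}}\,\max\{\|\nabla F\|,\|\nabla\Pi\|\}.$$
So the gradient of $F+\Pi$ is available with tolerance $\sigma/\sqrt{1-\Lambda^{-2}}$. For large $\Lambda$ this tolerance still satisfies (5.1). The first assertion, applied to $F+\Pi$, gives $\|\nabla F(\hat x)\|=O(LRN^{-\alpha})$ and $\|\hat x-x_0\|=O(R)$. Convexity gives the result. ∎

### 5.2. Strongly convex potentials

**Corollary 5.2.** *Assume (A1)–(A4), and let $\Phi$ be strongly convex with a known modulus $\mu$. Put $\kappa=1+L/\mu$. Restarting the appropriate algorithm gives a sequence that converges strongly to the solution. Its distance to the solution is at least halved after every $O(\kappa^{1/\alpha})$ programs.*

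*Proof.* Strong convexity gives $\mu\|J_{1/L}x-x^*\|\le Lr(x)$, so $\|x-x^*\|\le\kappa\,r(x)$. Choose $N$ with $\kappa KN^{-\alpha}\le1/2$. ∎

Thus, for every $p>1/2$, the complexity $O(\kappa^p\ln(1/\varepsilon))$ is attainable with a positive tolerance that depends only on $p$.

This applies to the Nash–Cournot bifunction $\langle Px+Qy+q,y-x\rangle$ tested in [8], where $P\succeq Q\succ0$ are symmetric. Its potential is $\Phi(x)=\frac12\langle(P+Q)x,x\rangle+\langle q,x\rangle$, because
$$\Phi(y)-\Phi(x)-f(x,y)=\tfrac12\langle(P-Q)(y-x),y-x\rangle\ge0.$$

## 6. Worst-case examples

**Theorem 6.1.** *There are absolute constants $k,\sigma_0>0$ with the following property. Let $0<\sigma\le\sigma_0$ and $\alpha=2-k/\ln(1/\sigma)$. Consider a deterministic algorithm in $\ell^2$ that makes $N$ evaluations satisfying (1.1). There are a convex function $F$ with $1$-Lipschitz gradient and admissible answers for which the output obeys*
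$$\|\nabla F(\hat x)\|\ge c_\sigma DN^{-\alpha},\qquad F(\hat x)-\min F\ge c_\sigma D^2N^{-\alpha}.$$
*Here $D=\operatorname{dist}(0,\operatorname{argmin}F)\in(0,\infty)$, and $c_\sigma>0$ depends only on $\sigma$.*

We start from the familiar resisting oracle for a smoothed maximum of affine functions [5, 7]. A relative error lets the oracle hide a small slope shared by many pieces. An algorithm could reveal that slope by querying where the pieces tie. We add further pieces, called guards, which make such queries expensive, and then iterate the construction.

### 6.1. The adversary

Put $s=\sigma/2$. In round $t$ the adversary receives $x_t$ and returns $u_t$. The function $F$ is chosen at the end.

To *create a coordinate* is to choose a unit vector orthogonal to all queries and coordinates so far. A vector is *nonnegative* if it is a nonnegative combination of coordinates. Let $\mathcal K_t$ be the cone of points with nonpositive components along all coordinates created before round $t$. Let $\mathcal K$ be the corresponding cone at the end.

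The adversary keeps a finite rooted tree. Each node has a *budget* $n\ge1$. In each round a node receives a *value* $\ell_t$ and a *weight* $\theta_t\in[0,1]$. If $\theta_t>0$, it also receives an affine function $\varphi_t$.

The *age* of a node is the sum of $\sqrt{\theta_t}$ over the past rounds. A node is *open* until its age reaches its budget, its parent closes, or the game ends. The descendants of a closed node are no longer used. Values are defined as follows.

- A **closed node** takes the maximum, at a point $p$, of the affine functions it received while open.
- An open **atom** has budget $1$, a parameter $\lambda>0$, its own real variable $z$, and an initially empty list of affine functions. At age $a$, it takes the maximum of $-\lambda(a+z)$ and the listed functions at $p$.
- An open **inner node** takes the maximum of finitely many *terms* $b+\sum_V\lambda_V\ell^V$. Here $V$ ranges over its children, $b\le0$ and $\lambda_V\in[0,1]$. Each term also carries a *hidden slope* $\gamma\ge0$. The node has its own coordinate, which is created only when it closes.

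The root value $\ell(p,z)$ is convex and piecewise affine. In round $t$ the adversary minimizes
$$\ell(p,z)+\frac12\|p-x_t\|^2+\sum_{\text{open atoms}}\frac\lambda3|z|^3$$
over $p\in\mathcal K_t$ and all the variables $z$.

The optimality condition provides probabilities on the maximal entries of every maximum. The root has weight one. A child's weight is its parent's weight times the mean of its coefficient $\lambda_V$.

For an atom, let $\vartheta$ be its weight times the probability of the entry $-\lambda(a+z)$. Optimality gives $z=\sqrt\vartheta$. If $\vartheta>0$, the adversary does three things:

1. It creates a coordinate $e$.
2. It subtracts $\lambda^{1/2}\vartheta^{3/4}e$ from $p$.
3. It appends to the list the function
$$-\lambda a+\lambda^{1/2}\vartheta^{-1/4}\langle e,\cdot\rangle. \tag{6.1}$$

At the new point, (6.1) equals $-\lambda(a+z)$, and it takes over the probability of that entry. No value changes. The resulting point is $p_t\in\mathcal K$, and the answer is $u_t=x_t-p_t$.

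For an atom or a closed node, $\varphi_t$ is the mean of its maximal affine functions. For an open inner node with coordinate $e$, it is the mean over the terms of
$$b+\sum_V\lambda_V\varphi_t^V+\gamma\langle e,\cdot\rangle.$$
Put $g_t=\nabla\varphi_t$. Let $h_t$ be the part of $g_t$ along coordinates created after $u_t$ is returned.

Induction up the tree shows that $g_t$ is nonnegative and that
$$\varphi_t(0)\le0,\qquad \ell_t\le0,\qquad \varphi_t(p_t)=\ell_t,\qquad \varphi_t(p_{t'})\le\ell_{t'} \tag{6.2}$$
for all rounds $t,t'$ in which these quantities are defined. Only the last inequality needs comment.

- For an atom, (6.1) equals $-\lambda a$ at earlier points. This is at most its earlier values, because $z\le\sqrt\theta$ in every round.
- For an inner node, its coordinate is orthogonal to $p_{t'}$ as long as it is open. The inequality then follows from the children.
- After closing, it follows from the definition of the value.

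At the root, the optimality condition in $p$ gives
$$u_t+h_t=g_t+\nu_t, \tag{6.3}$$
where $\nu_t$ is nonnegative and normal to $\mathcal K$ at $p_t$.

We also allow a child to be attached during the game. We require that, with value $0$, it would have occurred in no maximal term in any earlier round. Assigning it value and weight zero in those rounds preserves (6.2).

### 6.2. Units

**Definition 6.2.** A node is a *unit* with *range* $\Delta$ and *cost* $c$ if the following hold in every game.

1. $\ell_t>-\Delta$ while it is open.
2. When it closes, there is a nonnegative $d$, spanned by the coordinates of its subtree, with $\|d\|^2\le c$ and
$$\langle g_t,d\rangle\ge1,\qquad \|g_t\|^2-s^{-2}\|h_t\|^2\ge1/c \tag{6.4}$$
in all rounds of positive weight.

Its *price* is $P=\Delta c$.

It suffices to check (6.4) in the open rounds. Later gradients are convex combinations of earlier ones and have $h_t=0$.

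An atom is a unit with range $2\lambda$ and cost $2/\lambda$. Indeed, its age stays below $2$ and $h_t=0$, and we may take $d=\sum\lambda^{-1/2}\vartheta^{1/4}e$. Its price is $4$. All our units can be rescaled to any range without changing their price.

A *chain* has as children $q$ units of budget $n$, with ranges $\Delta_i$ and costs $c_i$. Its terms are $\ell^i-\sum_{j<i}\Delta_j$, it has no hidden slopes, and its budget is $qn$. The first open child strictly dominates all later children. So only one open child ages in each round, and an open child exists as long as the chain is open.

The chain is therefore a unit with range $\sum\Delta_i$ and cost $\sum c_i$. To see (6.4), take $d=\sum d^i$ and use orthogonality and the Cauchy–Schwarz inequality. For identical children, the price is multiplied by $q^2$. The next lemma improves on this factor.

**Lemma 6.3.** *Let $K=2\cdot10^5$ and $\beta=1/(80K)$. Let $B\ge64/\beta$ be an integer such that $M=2^B$ satisfies $\beta M\ge2+2/s^2$. From units of budget $n$ and price $P$, one can build units of budget $n'=MBn$ and price at most $(1-2\beta)(MB)^2P$.*

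*Proof.* **Step 1: construction.** The new node has *main* children $V_1,\dots,V_M$. Each is a chain of $B$ identical units, with total range $1$ and cost $c_0=B^2P$. Put
$$L_i=\ell^{V_i}-(1+\beta)i.$$

Each dyadic interval $I=(a,b]\subset(0,M]$ of length $|I|\ge1$ has a sequence of *guards*. Each guard is a chain of $|I|$ identical units. The next guard is attached when the preceding one closes.

Let $\theta_t$ denote the weight of the new node. From now on, sums over $t$ run over its open rounds. Let $E_{I,q}$ be the sum of $\sqrt{\theta_t}$ over the rounds in which guard $q$ of $I$ is open and has positive weight. The ranges of the guards are $\Delta_{I,1}=\beta|I|/32$ and
$$\Delta_{I,q+1}=\begin{cases}\dfrac{\beta E_{I,q}}{32\cdot300Bn},&\text{if }E_{I,1}+\dots+E_{I,q}\le300|I|Bn,\\[8pt] 2^{-q}\beta|I|/32,&\text{otherwise.}\end{cases}$$
Their sum is less than $\beta|I|/8$. Hence
$$G_I:=\tfrac38\beta|I|+\max_q\Big(\ell^{I,q}-\sum_{q'<q}\Delta_{I,q'}\Big)\in\big(\tfrac14\beta|I|,\tfrac38\beta|I|\big].$$
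As in a chain, the open guard dominates those not yet attached, so late attachment is allowed.

The node has two kinds of terms. The *single terms* are the $L_i$, with hidden slope $\gamma=s/\sqrt{2c_0}$. The *pair terms* are
$$\tfrac12(L_i+L_j)-\tfrac\beta2(b-j)_++G_I,\qquad I=(a,b],\quad 1\le i\le a<j\le M. \tag{6.5}$$
There is one pair term for each entry of $G_I$, and it has no hidden slope. All constant parts are nonpositive, since $j+(b-j)_+\ge|I|$.

**Step 2: only one open main child ages.** Let $V_k$ be the first open main child. For $j>k$ we have $L_j<L_k-\beta(j-k)$, so the single term $L_j$ is not maximal.

Consider a pair term with $j>k$. If $k>a$, replacing $j$ by $k$ strictly increases it. If $k\le a$, it is less than $\frac12(L_i+L_k)-\frac18\beta|I|$. So it is not maximal either.

It follows that an open main child exists while the node is open. Since $\beta M\ge1$, the node has range $(1+2\beta)M$.

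**Step 3: maximal terms are close together.** Every integer interval $(i,j]$ contains a dyadic interval longer than $(j-i)/4$. Hence the node's value satisfies
$$\ell\ge\tfrac12(L_i+L_j)+\tfrac\beta{16}|j-i|\qquad\text{for all }i,j. \tag{6.6}$$
Thus at most one single term is maximal, and a maximal pair term has $j-i\le6|I|$.

Let $(I,i,j)$ and $(I',i',j')$ be maximal pair terms with $|I'|\le|I|$. Add their values and apply (6.6) to $(i,i')$ and to $(j,j')$. This gives $|i-i'|\le12|I|$.

In a round that has maximal pair terms, let $\xi_t$ be the index $i$ of one with the shortest interval. Then every maximal pair term satisfies
$$i,j,\xi_t\in\tilde I:=[a-18|I|,\,a+18|I|].$$

Put $\mu(\tilde I)=\sum_{t:\,\xi_t\in\tilde I}\sqrt{\theta_t}$. Call $I$ *heavy* if $\mu(\tilde I)>300|I|Bn$, and *light* otherwise. The union of the sets $\tilde I$ with $I$ heavy has a subcover in which no point is covered more than twice. Since $\sum_t\sqrt{\theta_t}\le n'+1\le2n'$, the number of integers in this union is at most
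$$\frac{37\cdot4n'}{300Bn}<\frac M2.$$

**Step 4: the cost of the light guards.** Let $\omega_{I,t}$ be the total probability of the pair terms with interval $I$. Put
$$\phi_t=\sum_I\omega_{I,t},\qquad \phi=\frac1{n'}\sum_t\sqrt{\theta_t}\,\phi_t.$$
Let $Y_{I,q}$ be the sum of $\sqrt{\theta_t}\,\omega_{I,t}$ over the rounds in which guard $q$ of $I$ is open. A guard has weight at most $\theta_t\omega_{I,t}$. If it has used its budget, the Cauchy–Schwarz inequality gives
$$(|I|n)^2\le E_{I,q}Y_{I,q}.$$

For light $I$ the first rule for the ranges always applies. So guard $q+1$ has cost
$$\frac{|I|^2P}{\Delta_{I,q+1}}\le\frac{9600\,BP}{\beta n}\,Y_{I,q}.$$
All first guards together cost $32M(B+1)P/\beta\le Mc_0$. Thus the light guards have total cost at most
$$(1+9600\,\phi/\beta)Mc_0. \tag{6.7}$$

**Step 5: a cheap direction.** We find numbers $\delta_V\in[0,1]$ for the children, and $\tau\in[0,1]$, with two properties. First,
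$$\sum_Vc_V\delta_V^2\le\big((1-5\beta)M+2\big)c_0. \tag{6.8}$$
Second, every term that had positive probability in a round with $\theta_t>0$ satisfies
$$\sum_V\lambda_V\delta_V+\tau\,\mathbf 1_{\text{single}}\ge1. \tag{6.9}$$

*Case $\phi\ge20\beta$.* The open main child has weight at most $\theta_t(1-\phi_t/2)$. So the main children, while open, have aged by at most $n'+1-\phi n'/4$ in total. Hence at most $(1-5\beta)M+2$ of them ever had positive weight. Take $\delta_V=1$ for these, $\delta_V=0$ for all other children, and $\tau=0$.

*Case $\phi<20\beta$.* Now (6.7) is at most $KMc_0$. Let $\tau=1/(4K)$ and take:

- $\delta_V=1$ for main children whose index lies in some $\tilde I$ with $I$ heavy;
- $\delta_V=1-\tau$ for the other main children;
- $\delta_V=\tau$ for light guards, and $\delta_V=0$ for heavy guards.

Step 3 gives (6.9). The sum in (6.8) is at most
$$(1-\tau/2+K\tau^2)Mc_0=(1-5\beta)Mc_0.$$

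**Step 6: verification of (6.4).** Let $e$ be the node's coordinate, and put
$$d=\sum_V\delta_Vd^V+\frac\tau\gamma e,\qquad c'=(1-4\beta)Mc_0.$$
By (6.9), $\langle g_t,d\rangle\ge1$. By (6.8),
$$\|d\|^2\le\sum_Vc_V\delta_V^2+2c_0/s^2\le c'.$$

Fix a round, and let $\vartheta_V$ be the mean of $\lambda_V$. By Step 3, the total probability $\omega_0$ of single terms is carried by one main child $W$, so $\omega_0\le\vartheta_W$. Orthogonality and (6.4) for the children give
$$\|g_t\|^2-s^{-2}\|h_t\|^2\ge\sum_V\frac{\vartheta_V^2}{c_V}-\frac{\omega_0^2}{2c_0}\ge\sum_{V\ne W}\frac{\vartheta_V^2}{c_V}+\frac{\vartheta_W^2}{2c_0}=:Q.$$
Averaging (6.9) gives $1\le\sum_{V\ne W}\vartheta_V\delta_V+2\vartheta_W$. By the Cauchy–Schwarz inequality and $s\le1/2$,
$$1\le Q\Big(\sum_Vc_V\delta_V^2+8c_0\Big)\le Qc'.$$
So the node is a unit, with price $(1+2\beta)(1-4\beta)M^2c_0\le(1-2\beta)(MB)^2P$. ∎

### 6.3. Proof of Theorem 6.1

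For small $\sigma$, the choice $B=\lceil3\log_2(1/\sigma)\rceil$ satisfies the hypotheses of Lemma 6.3. Let $j$ be the least integer with $n=(MB)^j\ge N+1$. Applying the lemma $j$ times to atoms gives a unit of budget $n$ and price
$$P=\Delta c\le4n^2(1-2\beta)^j\le4n^{2-2\beta/\ln(MB)}.$$
Use this unit as the root, and treat the algorithm's output as query number $N+1$. The root is open in all these rounds.

Let $\iota_{\mathcal K}$ be the indicator function of $\mathcal K$. Let $F$ be the Moreau envelope, with parameter one, of
$$\Psi=\iota_{\mathcal K}+\max\{-2\Delta,\varphi_1,\dots,\varphi_{N+1}\}.$$
By (6.2) and (6.3), $\Psi(p_t)=\ell_t>-\Delta$ and $v_t:=g_t+\nu_t\in\partial\Psi(p_t)$. Since $p_t+v_t=x_t+h_t$,
$$p_t=\operatorname{prox}_\Psi(x_t+h_t),\qquad v_t=\nabla F(x_t+h_t).$$

Both $g_t$ and $\nu_t$ are nonnegative. So (6.4) gives $\|h_t\|\le s\|v_t\|$ and $\|v_t\|\ge c^{-1/2}$. The maps $\operatorname{prox}_\Psi$ and $\nabla F$ are nonexpansive, and therefore
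$$\|\nabla F(x_t)\|\ge\tfrac12\|v_t\|,\qquad \|u_t-\nabla F(x_t)\|\le\|h_t\|\le\sigma\|\nabla F(x_t)\|.$$
Thus every answer was admissible.

By (6.2) and (6.4), the point $-2\Delta d$ minimizes $\Psi$ and $F$, with value $-2\Delta$. So $D\le2\Delta\sqrt c$. On the other hand, convexity gives
$$F(x_t)\ge\ell_t+\tfrac12\|v_t\|^2-\langle v_t,h_t\rangle>-\Delta.$$
Hence
$$\|\nabla F(\hat x)\|\ge\frac D{4P},\qquad F(\hat x)-\min F\ge\frac{D^2}{4P}.$$
At the expense of one extra query we may assume that $x_1=0$, which ensures $D>0$. Since $n\le MB(N+2)$ and $\ln(MB)=O(\ln(1/\sigma))$, the theorem follows. ∎

**Corollary 6.4.** *For deterministic algorithms on the class (A1)–(A4), the bounds (1.2) and (1.3) hold.*

*Proof.* The lower bounds on $\alpha^*$ are Theorems 4.4 and 4.5. For the upper bound, take $C=\ell^2$, $x_0=0$ and $f(x,y)=\langle\nabla F(x),y-x\rangle$, with $F$ from Theorem 6.1. One evaluation answers one program. By (5.2), $\alpha^*(\sigma)\le2-k/\ln(1/\sigma)$ for $\sigma\le\sigma_0$. Larger $\sigma$ are covered by the monotonicity of $\alpha^*$, after decreasing the constant. ∎

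## 7. Concluding remarks

For cyclically monotone, Lipschitz-type equilibrium problems, the programs need not be solved exactly, or even with increasing relative accuracy. A fixed tolerance $\sigma$ lowers the optimal deterministic exponent by an amount of exact order $1/\ln(1/\sigma)$ as $\sigma\to0$.

We have not determined $\alpha^*(\sigma)$ itself, and the constants $k_1,k_2$ produced by the proofs are far apart. Algorithm 1 needs a very small tolerance, so its interest is mainly theoretical. Algorithm 2 has no such restriction. Unlike the hybrid method, our algorithms are not claimed to select the solution nearest to $x_0$. The adversary of Section 6 is adaptive, and we do not know whether randomized algorithms can do better.
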